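# Stackelberg-Pareto Synthesis with One Integer Weight Function: Decidable for Two Targets, Undecidable for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Stackelberg-Pareto game, Player 0 commits to a deterministic strategy. Player 1, who has $t$ targets, replies with a play whose vector of first-visit costs is Pareto-optimal. Brihaye, Bruyère and Reghem proved that the associated synthesis problem is NEXPTIME-complete when all costs come from one non-negative weight function. They asked whether it is undecidable when this single function may take negative values. We answer this question for every number of targets. The problem is decidable for $t\le 2$, undecidable for $t\ge 3$, and $\Sigma^1_1$-complete for $t\ge 4$. The lower bounds use only the weights $-1,0,1$, in games where every strategy has Pareto-optimal responses. With three targets, neither the costs nor the memory of a solution admit a computable bound. With four targets, some games have solutions but no computable one.

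## 1. Introduction

A controller often faces an environment that pursues its own goals. *Stackelberg-Pareto synthesis* (SPS) [5] models this situation by a two-player game on a graph. The leader publishes a strategy. The follower has several objectives and picks any response that is Pareto-optimal for them. The leader must meet his objective against every such response.

Brihaye, Bruyère and Reghem [1] study this problem for quantitative reachability. The edges carry one non-negative weight, and the cost of a target is the weight accumulated before reaching it. They show that the problem is NEXPTIME-complete. Their key step [1, Theorem 4.1] turns any solution into one whose finite Pareto-optimal cost components are at most exponential, and exponential memory then suffices. Their conclusion asks whether the problem is undecidable with one weight function that may be negative.

There are reasons to expect decidability. One weight function amounts to one counter, which the players cannot even test, and the corresponding zero-sum games are solvable in pseudo-polynomial time [2]. Any undecidability has to come from comparisons between different plays.

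**Our contribution.** We show that the SPS problem with one integer weight function is undecidable when the follower has three targets, and $\Sigma^1_1$-complete when he has four (Theorem 2.1). Weights in $\{-1,0,1\}$ suffice. The exponential bounds of [1] have no computable counterpart with three targets, and computable strategies no longer suffice with four (Theorem 2.2). We also prove decidability for two targets, so three is the exact threshold.

In our games, a play won by the leader comes with neighbouring plays that he loses. These must be dominated by other plays that he wins, which have losing neighbours in turn. Domination only gives inequalities. We arrange them in cycles so that some must be equalities, and these equalities compare positions $k$ and $2k$ of a word written by the leader.

**Related work.** The closest result is due to Bruyère, Grandmont and Raskin [4, Theorem 6]: the problem is undecidable with *several* integer weight functions. Their reduction starts from zero-sum multidimensional shortest-path games and, as noted in [1], needs more than one function. A single function is a special case of their model, so our lower bounds strengthen their Pareto result. Non-cooperative rational synthesis is also known to be $\Sigma^1_1$-hard when the preferences are $\omega$-automatic relations given in the input [3, Theorem 18]. Here the preference is always the componentwise order on costs.

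Three ideas are borrowed. Forcing the leader to dominate losing plays, with complementary components that turn domination into equality, comes from the hardness proof in [5]. That successor and doubling lead to undecidability with monadic predicates goes back to Robinson [11]; see also [7]. That an unreliable simulation becomes exact when only finitely many losses are possible is familiar from lossy counter machines [10].

**Structure of the paper.** Section 2 states the results and presents two tools. Sections 3 and 4 treat three and four targets, and Section 5 treats two. Section 6 lists remaining questions.

## 2. Preliminaries and Studied Problem

### 2.1. Graph Games

An *arena* $A=(V,V_0,V_1,E,v_0,w)$ consists of a finite directed graph $(V,E)$ without dead ends, a partition $V=V_0\cup V_1$ between Players 0 and 1, an initial vertex $v_0$, and a weight function $w\colon E\to\mathbb Z$. *Plays* and *histories* are the infinite and finite paths from $v_0$. The weight of a history is the sum of its edge weights.

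A *strategy* $\sigma$ of Player 0 assigns a successor vertex to every history ending in $V_0$. A play or history is *consistent* with $\sigma$ if it follows these choices. The strategy is *finite-memory* if a Mealy machine implements it.

For $T\subseteq V$, let $\mathsf{cost}_T(\rho)$ be the weight of the shortest prefix of $\rho$ ending in $T$, or $\infty$ if there is none. Here $\rho$ is a play or a history.

### 2.2. Stackelberg-Pareto Synthesis Problem

An *SP game* of *dimension* $t$ is a tuple $G=(A,T_0,T_1,\dots,T_t)$ with targets $T_r\subseteq V$. We put
$$\mathsf{val}(\rho)=\mathsf{cost}_{T_0}(\rho),\qquad \mathsf{cost}(\rho)=(\mathsf{cost}_{T_1}(\rho),\dots,\mathsf{cost}_{T_t}(\rho)).$$
Vectors are ordered componentwise. We write $c<c'$, and say that $c$ *dominates* $c'$, if $c\le c'$ and $c\ne c'$. A play consistent with $\sigma$ is *Pareto-optimal* if no consistent play has a cost dominating its own. Given a bound $B$, a play is *good* if its value is at most $B$, and *bad* otherwise.

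**Problem.** The *SPS problem* asks, given $G$ and $B$, whether Player 0 has a *solution*: a strategy under which all Pareto-optimal plays are good. Equivalently, every bad consistent play must be dominated by a consistent play.

With negative weights there may be no Pareto-optimal play, and a strategy is then a solution vacuously. Our lower bounds do not exploit this. Call a game *well-founded* if no strategy has an infinite sequence of consistent plays with strictly decreasing costs. In such a game, the cost of every consistent play is at least some Pareto-optimal cost.

**Theorem 2.1.** *With one weight function $w\colon E\to\mathbb Z$, the SPS problem is*

1. *decidable in dimension $t\le 2$;*
2. *undecidable in every fixed dimension $t\ge3$, also when only finite-memory solutions are allowed;*
3. *$\Sigma^1_1$-complete in every fixed dimension $t\ge4$, and when $t$ is part of the input.*

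*The lower bounds hold for well-founded games with weights in $\{-1,0,1\}$ and $B=0$.*

**Theorem 2.2.** *Consider well-founded games with weights in $\{-1,0,1\}$ and $B=0$.*

1. *For every computable $f\colon\mathbb N\to\mathbb N$, there is such a game of dimension 3 with the following properties. It has a finite-memory solution. Every solution needs more than $f(|V|)$ memory states, and each of its Pareto-optimal costs has a finite component larger than $f(|V|)$.*
2. *There is such a game of dimension 4 that has a solution but no computable solution.*

Duplicating a target of Player 1 does not change the solutions. It therefore suffices to treat $t=2,3,4$, together with the $\Sigma^1_1$ upper bound.

**Example.** Let Player 1 take a loop of weight $1$ some number $i$ of times and then visit $T_1$. Let Player 0 then take a loop of weight $-1$ as often as he likes and visit $T_2$. If he always loops $2i$ times, the Pareto-optimal costs are all the pairs $(i,-i)$ with $i\in\mathbb N$. So Player 0 *can* maintain an arithmetic relation between two costs. Our task is to *force* him to do so.

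### 2.3. Tools

**Doubling systems.** A *doubling system* $D$ consists of:

- an alphabet $\Gamma\subseteq\{1,\dots,N\}$ and a subset $F\subseteq\Gamma$;
- a relation $\to$ on $\Gamma$ in which every letter has a successor;
- an initial letter $\iota$ without predecessor;
- two maps $\varphi,\psi\colon\Gamma\to\{1,\dots,N\}$.

A *word* of $D$ is an infinite sequence $\iota=u_0\to u_1\to\cdots$. It is *correct at* $k\ge1$ if $\varphi(u_k)=\psi(u_{2k})$. We say that $D$ *accepts at* $n\ge1$ if some word is correct at $1,\dots,n$ and has $u_n\in F$. We say that $D$ is *recurrent* if some word is correct at every $k\ge1$ and has infinitely many letters in $F$.

**Lemma 2.3.** *It is undecidable whether a doubling system accepts at some $n$. It is $\Sigma^1_1$-hard to decide whether it is recurrent.*

*Proof.* Consider a nondeterministic Turing machine with a designated state, started on a blank tape. Whether some computation enters this state is undecidable. Whether some computation enters it infinitely often is $\Sigma^1_1$-complete [9].

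Use the standard simulation by a queue machine, which rotates the tape contents through its queue once per simulated step. The queue starts with one symbol, and each transition removes one symbol and appends at most two. Mark the transitions that complete a simulated step into the designated state.

Pad with a new symbol $\square$ so that every transition appends exactly two symbols. On removing $\square$, the machine keeps its state and appends $\square\square$. Add a trap state so that some transition applies to every state and symbol. The added transitions are unmarked.

The letters of $D$ are $\iota$ and the pairs $(\delta,a')$ of a transition and a symbol. Put $(\delta,a')\to(\delta',a'')$ if $\delta'$ starts in the state where $\delta$ ends and removes $a'$. Put $\iota\to(\delta,a')$ if $\delta$ applies to the initial configuration. Let $\varphi(\delta,a')$ be the pair appended by $\delta$. Let $\psi(\delta,a')=(a,a')$, where $a$ is the symbol removed by $\delta$. The values at $\iota$ are arbitrary. Let $F$ consist of the letters with a marked transition, and encode letters and pairs as positive integers.

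A word lists transitions $\delta_1,\delta_2,\dots$ that remove symbols $a_1,a_2,\dots$. It is correct at $k$ exactly when $\delta_k$ appends $a_{2k}a_{2k+1}$. If it is correct at $1,\dots,n$, induction shows that $\delta_1\cdots\delta_n$ is a run, with queue $a_k\cdots a_{2k-1}$ before step $k$. Conversely, every infinite run gives a word that is correct everywhere, and every finite run extends to an infinite one. Both claims follow. ∎

**Rule games.** Both reductions use games of the following shape, with $B=0$. Put $M=N+3$ and write
$$[i,a]=Mi+a\qquad(i\in\mathbb Z,\ 0\le a<M).$$
We call $i$ the *block* of this number. Numbers $[i,a]$ compare lexicographically. Unspecified weights are $0$.

There is a finite set of *labels*, some of them initial, with a successor relation in which every label has a successor. Each label is a vertex of Player 1. At $v_0$, Player 0 chooses an initial label. From a label, Player 1 may take an edge of weight $M$, after which Player 0 chooses a successor label. A strategy thus fixes a sequence of labels $\lambda_0\lambda_1\cdots$, and the label at *position* $p\ge 0$ is reached with weight $Mp$.

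At a label, Player 1 may instead enter the gadget of any *rule* that the label *permits*. There are finitely many rules. A rule has *instances*, and each instance has a position, one *offer* and finitely many *demands*. Offers and demands are cost vectors, and every offer has a finite component. A gadget entered at position $p$ works as follows.

1. Player 0 may *decline* at once, by moving to a sink outside all targets. Otherwise he plays alone, and either loops forever or *selects* an instance with position $p$.
2. Player 1 chooses the offer or one of the demands of this instance. The chosen vector becomes the cost of the play.
3. After a demand, the play moves to a sink outside all targets. After the offer, Player 0 may repeat a loop of weight $-1$ and then move to a sink that is the only vertex of $T_0$.

We also require:

> (P) A play that enters a gadget at position $p$ and visits a target of Player 1 has a finite cost component of at least $Mp$.

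Gadgets are built from two devices. In a *move*, Player 0 changes the current block by repeating cycles whose weights are multiples of $M$. To *record* $T_r$, the play passes through a fresh vertex of $T_r$, along two edges with opposite constant weights. From weight $Mi$, this sets the $r$-th cost to $[i+d,a]$, for constants $d,a$ of our choice.

The components recorded before Player 1's choice are common to the offer and the demands. Each remaining component is $\infty$ or lies at a constant distance from the weight at that choice.

An instance *answers* a demand $d$ if its offer is at most $d$.

**Lemma 2.4.** *Rule games are well-founded. Moreover:*

1. *A solution selects at least one instance, and every demand of a selected instance is answered by a selected instance.*
2. *Fix a legal sequence of labels and a non-empty set $S$ of instances permitted by it, with at most one instance per rule and position. Suppose every demand in $S$ is dominated by an offer in $S$. Then there is a solution, which can be taken finite-memory if $S$ is finite.*

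*Proof.* Along an infinite strictly decreasing sequence of costs, the set of finite components is eventually constant and non-empty. From then on these components are bounded above. By (P), the plays enter gadgets at boundedly many positions. But a strategy has only finitely many consistent plays entering a gadget at a given position. This proves well-foundedness.

Under a solution, the cost of every consistent play is therefore at least the cost of a good consistent play, which is the offer of a selected instance. This proves item 1.

For item 2, Player 0 produces the labels, selects the instances of $S$ and declines elsewhere. After an offer, he lowers the weight to at most $0$ and enters $T_0$. The cost of a bad play is then a demand in $S$ or $(\infty,\dots,\infty)$, so it is dominated. If $S$ is finite, he can choose the labels memorylessly after the last position used by $S$, and finite memory suffices. ∎

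Subdividing edges brings all weights into $\{-1,0,1\}$ without changing values or costs. In our rule games, a play visits each target of Player 1 at most once. The lower bounds therefore also hold if a cost is defined as the minimum weight over all visits.

## 3. Undecidability in Dimension Three

Let $D$ be a doubling system. We want Player 0 to choose a position $m$, write a word $u$ to its right, and write an auxiliary sequence to its left. Position $m-k$ will be compared with position $m+k$, and also with position $m+2k$. Together, the two comparisons check correctness at $k$.

### 3.1. The Game

A label is a pair $(x,y)\in\Gamma\times(\Gamma\cup\{\bot\})$, and $(x_p,y_p)$ denotes the label at position $p$. The first track is unconstrained. The second starts with $\bot$. The symbol $\bot$ may be followed by $\bot$ or $\iota$, and letters of $\Gamma$ follow the relation $\to$. Put $\varphi_1=\psi_1=\mathrm{id}$, $\varphi_2=\varphi$ and $\psi_2=\psi$.

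There are two *sides* $s\in\{1,2\}$. **On side $s$, a cost $(c_1,c_2,c_3)$ is written in the order $(c_s,c_{3-s},c_3)$.** The words "first" and "second" refer to this order.

Each side has its own rules $L_x$ for $x\in\Gamma$, $H_\beta$ for $0\le\beta\le N$, and $R$. An instance is given by a *centre* $m\in\mathbb Z$ and a *radius* $k\ge1$. We put
$$i=m-k,\qquad j=m+sk,\qquad\text{so that}\qquad si+j=(s+1)m. \tag{1}$$

- **Rule $L_x$** has position $i$ and is permitted if $x_i=x$. Let $\alpha=\varphi_s(x)$. Let $\varepsilon=1$ if $x\in F$, and $\varepsilon=0$ otherwise.
  - Offer: $([i,\alpha],\ [j,N+1-\alpha],\ [j,0])$.
  - Demand: $([i,\alpha],\ [j+s,N+\varepsilon],\ [j-1,0])$.
- **Rule $H_\beta$** has position $j$. It is permitted if $\beta=0$, or if $y_j\ne\bot$ and $\beta=\psi_s(y_j)$.
  - Offer: $([i,N+1],\ [j,N+1-\beta],\ [i,1])$.
  - Inward demand: $([i+1,N+2],\ [j,N+1-\beta],\ [i,0])$.
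  - Outward demand, only if $\beta\ge1$: $([i,\beta],\ [j,N+1-\beta],\ \infty)$.
- **Rule $R$** has position $j$ and is always permitted.
  - Offer: $([i+1,N+2],\ [j,0],\ [i,0])$.
  - Inward demand: $([i+1,N+1],\ [j,0],\ [i+1,1])$.

One further rule belongs to both sides. Its instances have radius $0$, so $i=j=m$.

- **Rule $O$** has position $m$ and is permitted if $y_m=\iota$.
  - Offer: $([m,N+1],\ [m,N+1],\ [m,1])$.
  - One demand on each side $s$: $([m-1,N+1],\ [m+s,N],\ [m,0])$.

The gadget of $L_x$ records $T_s$. Player 0 then takes a cycle of weight $(s+1)M$ some number $k\ge1$ of times, which leads from block $i$ to block $j$. The gadgets of $H_\beta$ and $R$ record $T_{3-s}$ and likewise use a cycle of weight $-(s+1)M$ to go from block $j$ to block $i$. In these gadgets, Player 1 then chooses, and the other finite components are recorded. The gadget of $O$ records everything after Player 1's choice. Property (P) holds in all cases. Call this game $G_3(D)$.

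### 3.2. Answers to a Demand

An answer never has a larger centre, and it behaves as intended when it has the same centre. We write radii in parentheses.

**Lemma 3.1.** *Let $d$ be a demand, on side $s$, of an instance with centre $m$. Let an instance with parameters $m',k',i',j'$ answer $d$.*

1. *We have $m'\le m$. If the answer does not belong to side $s$, then $m'<j'\le m$.*
2. *If $m'=m$, the answer is as listed below.*

| Demand | Answer |
|---|---|
| $O$ | $H_\beta(1)$ with $\beta\ge1$ |
| $H_\beta(k)$, outward | $L_x(k)$ with $\varphi_s(x)=\beta$ |
| $L_x(k)$ | $H_\beta(k+1)$ with $\beta\ge1$ or $x\in F$ |
| $H_\beta(k)$, inward | $R(k)$ |
| $R(k)$ | some $H_\beta(k-1)$ if $k\ge2$, and $O$ if $k=1$ |

*Conversely, every listed instance with centre $m$ on side $s$ has an offer that dominates $d$.*

*Proof.* Let $b_1,b_2$ be the blocks of the first two components of $d$. In every case,
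$$b_1\le m\qquad\text{and}\qquad sb_1+b_2\le(s+1)m+s.$$
If the answer does not belong to side $s$, its component in block $j'$ is compared with the first component of $d$. Hence $m'<j'\le b_1\le m$. Otherwise $i'\le b_1$ and $j'\le b_2$. By (1), $(s+1)m'\le(s+1)m+s$, so $m'\le m$.

Assume $m'=m$. The inequalities $i'\le b_1$ and $j'\le b_2$ restrict $k'$ as follows.

- *Demand of $O$.* Here $k'=1$. The third component excludes $L$, and the first excludes $R$. For $H_\beta$, the second requires $\beta\ge1$.
- *Outward demand of $H_\beta(k)$.* Here $k'=k$. The first component excludes $H$ and $R$. For $L_x$, the first component requires $\alpha\le\beta$ and the second requires $\alpha\ge\beta$.
- *Demand of $L_x(k)$.* Here $k'\in\{k,k+1\}$. The third component excludes $L$. The first components of $H(k)$, $R(k)$ and $R(k+1)$ are at least $[i,N+1]$, which is too large. For $H_\beta(k+1)$, the second component requires $\beta+\varepsilon\ge1$.
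- *Inward demand of $H_\beta(k)$.* Here $k'\in\{k-1,k\}$. Among these instances, only $R(k)$ has third component at most $[i,0]$.
- *Demand of $R(k)$.* Here $k'\in\{k-1,k\}$. The third component excludes $L$, since $j'>m\ge i+1$. The first excludes $R$, and the second excludes $H(k)$.

For the converse, substitution shows that each listed offer is at most $d$. In the order of the table, the inequality is strict in component 3, 3, 1, 2 and 2. ∎

### 3.3. Correctness of the Reduction

A solution may select instances with many different centres. We show that there is a least centre, and that the comparisons around it are exact.

**Proposition 3.2.** *If $D$ accepts at some $n$, then $G_3(D)$ has a finite-memory solution. Conversely, for every solution there is an $n$ such that $D$ accepts at $n$ and all selected instances have centre at least $n$.*

*Proof.* Let the word $u$ witness acceptance at $n$, and put $m=n$. Choose labels with $x_{m-k}=u_k$ for $1\le k\le n$, with $y_p=\bot$ for $p<m$, and with $y_{m+k}=u_k$ for $k\ge0$. With centre $m$, select $O$ and, on each side $s$:

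- $H_{\psi_s(u_{sk})}(k)$ and $L_{u_k}(k)$ for $1\le k\le n$;
- $H_0(n+1)$;
- $R(k)$ for $1\le k\le n+1$.

We have $\varphi_s(u_k)=\psi_s(u_{sk})$ for $1\le k\le n$, and $u_n\in F$. By Lemma 3.1, every demand is dominated by a selected offer. Lemma 2.4 gives a finite-memory solution.

Conversely, fix a solution. In the rest of the proof, all instances are selected ones. By Lemma 2.4 there is at least one, and all their demands have answers. Positions are non-negative, so every instance has $j\ge0$.

*No centre is negative.* Suppose otherwise. An instance with negative centre has type $H$ or $R$. The second component of its offer, in the order of its own side, is non-negative and determines its position. Among the instances with negative centre, minimize this component and then the centre $m$. This is possible because only finitely many instances are selected at each position.

Consider an answer to the inward demand of the chosen instance. Its centre satisfies $m'\le m<0$. It lies on the same side, since otherwise $0\le j'\le m$. Its second component is thus no larger than the chosen one. By minimality, the two components are equal and $m'=m$. But in the last two rows of Lemma 3.1 the second component strictly decreases, a contradiction.

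*The least centre carries an instance of $O$.* Let $m$ now be the least centre. Demands at centre $m$ are answered at centre $m$, so the table applies. An instance of type $L$ leads to one of type $H$. Inward demands then lead from $H(k)$ to $R(k)$, to $H(k-1)$, and eventually to $O$. Hence $y_m=\iota$, and $u_k=y_{m+k}$ defines a word of $D$.

*This word witnesses acceptance.* Fix a side $s$. The demand of $O$ yields some $H_\beta(1)$ with $\beta\ge1$. Whenever $H_\beta(k)$ is selected with $\beta\ge1$, its outward demand yields an instance $L_x(k)$. Its position is $m-k$, so $k\le m$, $x=x_{m-k}$, and
$$\varphi_s(x_{m-k})=\beta=\psi_s(u_{sk}). \tag{2}$$
If $x_{m-k}\notin F$, the demand of $L_x(k)$ yields some $H_{\beta'}(k+1)$ with $\beta'\ge1$, and the argument repeats.

Since $k\le m$ throughout, there is a least $n\in\{1,\dots,m\}$ with $x_{m-n}\in F$. It does not depend on $s$, and (2) holds on both sides for $1\le k\le n$. Side 1 gives $x_{m-k}=u_k$, so $u_n\in F$. Side 2 then gives $\varphi(u_k)=\psi(u_{2k})$. Thus $D$ accepts at $n\le m$. ∎

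*Proof of Theorems 2.1(2) and 2.2(1).* Undecidability, with or without the restriction to finite memory, follows from Lemma 2.3 and Proposition 3.2.

If $D$ accepts, let $n_D$ be the least $n$ at which it does. Let $V$ be the vertex set of $G_3(D)$ after subdividing the edges. Acceptance at a given $n$ is decidable. Hence, for every computable $f$, some accepting $D$ has $n_D>|V|f(|V|)$; otherwise a bounded search would decide acceptance.

Take any solution for this $D$. Each Pareto-optimal cost is a selected offer, and so has a finite component in a block $j\ge n_D$. Suppose the solution has $\mu$ memory states. The label and memory state at one position determine those at the next, and determine whether $O$ is selected. So the first position at which $O$ is selected is less than $\mu|V|$. That position is a centre, so it is at least $n_D$. Therefore $\mu>f(|V|)$. ∎

## 4. Complexity in Dimension Four

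In Section 3, the comparisons must stop because position $m-k$ cannot become negative. A fourth target lets us compare positions $k$ and $2k$ directly and forever. The first three cost components will lie near the blocks $(k,2k,-k)$.

### 4.1. The Game

Let $D$ be a doubling system. After doubling $N$ and the values of $\varphi$ and $\psi$, we may assume that these values are even. A label consists of a letter and the parity of the position, and the letters form a word $u$ of $D$.

Instances of the first four rules have parameters $(i,j,k)\in\mathbb Z^3$. The indices $\alpha,\beta$ range over the even numbers in $\{1,\dots,N\}$. Rules with position $2j$ are permitted only at even positions.

- **Rule $H_\beta$** has position $2j$ and is permitted if $\beta=\psi(u_{2j})$.
  - Offer: $([i,1],\ [2j,N+1-\beta],\ [-k,N+1],\ [-k,1])$.
  - Outward demand: $([i,1],\ [2j,N+1-\beta],\ [-k,\beta],\ \infty)$.
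  - Inward demand: $([i,1],\ [2j,N+1-\beta],\ [1-k,N+2],\ [-k,0])$.
  - Recurrence demand: $([i,1],\ [2j,N+1-\beta],\ \infty,\ [-k-1,0])$.
- **Rule $R$** has position $2j$.
  - Offer: $([i,0],\ [2j,0],\ [1-k,N+2],\ [-k,0])$.
  - Demand: $([i,0],\ [2j,0],\ [1-k,N+1],\ [1-k,1])$.
- **Rule $L_\alpha$** has position $i$ and is permitted if $\alpha=\varphi(u_i)$.
  - Offer: $([i,1],\ [2j,N+1-\alpha],\ [-k,\alpha-1],\ \infty)$.
  - Demand: $([i,1],\ [2j+2,N],\ [-k,\alpha-1],\ [2j,0])$.
- **Rule $K$** has position $2j$, and its instances satisfy $i+k\ge2$.
  - Offer: $([i,1],\ [2j+2,N],\ [-k,0],\ [i,0])$.
  - Demand: $([i+1,1],\ [2j+2,N],\ [-k,0],\ [i-1,1])$.
- **Rule $O$** is permitted at the letter $\iota$, that is, at position $0$. It has one instance, with $i=j=k=0$. Its offer is given by the formula for $H_N$, and its only demand by the formula for $K$.
- **Rule $Z$** is permitted at every position $p$ with $u_p\in F$. It has a parameter $r\in\mathbb Z$ and no demand.
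  - Offer: $([r,0],\ [r,0],\ [p+2,0],\ [r,0])$.

Before Player 1's choice, the gadgets act as follows. The remaining finite components are recorded afterwards.

| Rule | Actions of Player 0 |
|---|---|
| $H_\beta$, $R$ | record $T_2$; move to any block $i$; record $T_1$; move to any block $-k$ |
| $L_\alpha$ | record $T_1$; move to any block $-k$; record $T_3$; move to any even block $2j$ |
| $K$ | record $T_2$; move to any block $-k$; record $T_3$; move up at least two blocks, to block $i$ |
| $Z$ | record $T_3$; move to any block $r$ |
| $O$ | none |

For $L_\alpha$, the vertices keep track of the parity of the current block. Property (P) holds in all cases. Call this game $G_4(D)$.

### 4.2. Answers to a Demand

The *slack* of an instance not of type $Z$ is the pair $(i-k,\ j-k)$. It replaces the centre of Section 3.

**Lemma 4.1.** *Let a demand of an instance with parameters $(i,j,k)$ be answered by an instance, not of type $Z$, with parameters $(i',j',k')$. Then $(i'-i,\ j'-j,\ k-k')$ is at most the entry in the following table. A dash means that no such answer exists.*

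| Demand | Answer $H$ or $O$ | Answer $R$ | Answer $L$ | Answer $K$ |
|---|---|---|---|---|
| $H$, outward | $(0,0,-1)$ | $(0,0,-2)$ | $(0,0,0)^\star$ | $(0,-1,0)$ |
| $L$ | $(0,1,-1)$ | $(0,1,-2)$ | – | $(0,0,0)^\star$ |
| $K$ or $O$ | $(1,1,-1)^\star$ | $(1,1,-2)$ | – | $(-1,0,0)$ |
| $H$, inward | $(0,0,-1)$ | $(0,0,0)^\star$ | – | $(0,-1,-2)$ |
| $R$ | $(-1,-1,1)^\star$ | $(0,0,-1)$ | – | $(-1,-1,-1)$ |
| $H$, recurrence | $(0,0,-2)$ | $(0,0,-1)$ | – | $(0,-1,-3)$ |

*Consequently, the slack of the answer is at most that of the demanding instance. The slacks are equal only if the entry is starred and attained exactly.*

*Proof.* The three bounds come from comparing the first, second and third cost components, with the following exceptions, which use the fourth component.

- An offer of type $L$ has fourth component $\infty$. This gives the dashes.
- In row 3, an answer of type $K$ satisfies $[i',0]\le[i-1,1]$, so $i'\le i-1$.
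- In rows 4 and 6, the bounds on $k-k'$ for $H$, $O$ and $R$ come from the fourth component.
- In rows 4, 5 and 6, an answer of type $K$ has $i'$ at most $-k$, $1-k$ and $-k-1$, respectively. Together with $2-k'\le i'$, this bounds $k-k'$.

If $(\delta_1,\delta_2,\delta_3)=(i'-i,j'-j,k-k')$, the slack changes by $(\delta_1+\delta_3,\delta_2+\delta_3)$. This pair is at most $(0,0)$ for every entry, and equals $(0,0)$ only for the starred ones. Lowering any $\delta_r$ lowers one of the two sums. ∎

### 4.3. $\Sigma^1_1$-Completeness

**Proposition 4.2.** *The game $G_4(D)$ has a solution if and only if $D$ is recurrent.*

*Proof.* Write $H(k)$, $L(k)$, $K(k)$, $R(k)$ for instances with parameters $(k,k,k)$.

Let $u$ witness recurrence. Select $O$ and, for every $k\ge1$, the instances $H_{\psi(u_{2k})}(k)$, $L_{\varphi(u_k)}(k)$, $K(k)$ and $R(k)$. At every position $p$ with $u_p\in F$, select $Z$ with $r=-p$. Substitution shows that every demand is dominated:

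- the demand of $O$ by the offer of $H(1)$;
- the outward demand of $H(k)$ by that of $L(k)$, because $\varphi(u_k)=\psi(u_{2k})$;
- the demand of $L(k)$ by that of $K(k)$, and the demand of $K(k)$ by that of $H(k+1)$;
- the inward demand of $H(k)$ by that of $R(k)$;
- the demand of $R(k)$ by that of $H(k-1)$, or of $O$ if $k=1$;
- the recurrence demand of $H(k)$ by that of $Z$ at a position $p>k$.

Lemma 2.4 gives a solution.

Conversely, fix a solution, and let $u$ be its word. All instances below are selected ones. Call an instance *low* if it is not of type $Z$ and its slack is at most $(0,0)$. A low instance has $k\ge0$, because its position gives $i\ge0$ or $j\ge0$. Except for the recurrence demand, its demands thus have their third component in a block at most $1$, and $Z$ cannot answer them. By Lemma 4.1, their answers are low.

We claim that every low instance has slack exactly $(0,0)$. Starting from a low instance, repeatedly pass to an answer of its demand, using the inward demand for type $H$. Stop on reaching $O$. The slack never increases, and type $L$ does not occur after the first step.

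For types $H$, $R$ and $K$, the offer and the demands share their second component, which is at least $M$ times the position. This component never increases after the first step, so only finitely many instances occur. If the sequence were infinite, the slack would eventually be constant. By Lemma 4.1, the types would then eventually alternate between $H$ and $R$, with $k$ decreasing at every second step. This contradicts finiteness. So the sequence reaches $O$, whose slack is $(0,0)$, and the claim follows.

To use the claim we need $O$ to be selected. We ensure this in the definition of $G_4(D)$: **the gadget of $O$ has no option to decline.** Lemma 2.4 is unaffected for sets $S$ that contain $O$, such as the set used above.

Now $O$ is low. By the claim and Lemma 4.1, following demands from $O$, with the outward demand for $H$, yields the instances
$$H(1),\ L(1),\ K(1),\ H(2),\ L(2),\ K(2),\ \dots$$
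When $L_\alpha(k)$ answers the outward demand of $H_\beta(k)$, the second component gives $\alpha\ge\beta$ and the third gives $\alpha-1\le\beta$. Both numbers are even, so $\alpha=\beta$. Hence $u$ is correct at every $k\ge1$.

Finally, consider the recurrence demand of $H(k)$. Its row has no starred entry, so an answer not of type $Z$ would be low with non-zero slack. The answer therefore has type $Z$, with $r\le-k-1$. Since $k$ is arbitrary, infinitely many instances of $Z$ are selected. They have distinct positions, so $u$ has infinitely many letters in $F$. ∎

*Proof of Theorems 2.1(3) and 2.2(2).* Hardness follows from Lemma 2.3 and Proposition 4.2.

For membership, let the dimension be arbitrary, and fix a strategy $\sigma$ and a cost $c$. By König's lemma, a bad consistent play of cost $c$ exists if and only if some consistent history, of cost $c$ and value greater than $B$, has arbitrarily long consistent extensions with the same cost and value. A consistent play of cost $<c$ exists if and only if a consistent history of cost $<c$ exists. So being a solution is an arithmetical property of $\sigma$, and having a solution is $\Sigma^1_1$.

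For the same reason, having a computable solution is an arithmetical property of the game. If every solvable $G_4(D)$ had a computable solution, recurrence would be arithmetical, contradicting its $\Sigma^1_1$-hardness. ∎

## 5. Decidability in Dimension Two

We now show that three targets are necessary. Let $t=2$. Once a target of Player 1 has been visited, the costs of all continuations are comparable. We use this to replace the comparisons between different subgames by comparisons with boundedly many points. We then express the existence of these points in a decidable logic.

### 5.1. Finite Certificates

A *point* is an element of $(\mathbb Z\cup\{-\infty,\infty\})^2$. For a point $p$ and $z\in\mathbb Z$, let $p[z]$ be obtained by replacing each coordinate $-\infty$ by $z$. A set of points *approaches* $p$ if, for every $z$, it contains a point $\le p[z]$. A strategy approaches $p$ if the set of costs of its consistent plays does. In that case, every cost $c>p$ is dominated by a consistent play, because $p[z]<c$ for small enough $z$.

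An *entry* is a history that visits $T_1\cup T_2$ for the first time at its last vertex. Let $h$ be an entry consistent with $\sigma$. The costs of the consistent plays extending $h$ share a coordinate, so they form a chain. Let $\inf_\sigma(h)$ be its infimum. Call $h$ *open* if some bad consistent play extending $h$ has cost $\inf_\sigma(h)$. If $h$ is not open, every bad consistent play extending it is dominated.

**Lemma 5.1.** *Suppose Player 0 cannot make all plays good. Then a solution exists if and only if there are a strategy $\sigma$ and a non-empty set $P$ of at most $|V|+3$ points, all different from $(\infty,\infty)$, such that:*

*(i) every open consistent entry $h$ satisfies $\inf_\sigma(h)>p$ for some $p\in P$;*

*(ii) $\sigma$ approaches every point of $P$.*

*Proof.* Assume (i) and (ii). A bad play with an open entry, or with no entry, has cost $>p$ for some $p\in P$. It is dominated by (ii). The other bad plays are dominated as noted above.

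Conversely, let $\sigma$ be a solution, and let $X$ be the set of costs of its consistent plays.

Consider an entry of weight $x$ ending in $v$. The infima that Player 0 can obtain after it form a translate by $(x,x)$ of a chain that depends only on $v$. This chain has a greatest element $e_v$. Indeed, either Player 0 can avoid the remaining target forever, or Player 1 can force a visit to it within $|V|$ steps, and then the chain has a finite upper bound. When $e_v$ has no coordinate $-\infty$, let
$$\ell_v=\{(x,x)+e_v : x\in\mathbb Z\}.$$

We put the following points in $P$.

- For each line $\ell_v$, consider its points that are dominated by an element of $X$. They form an upward-closed subset of $\ell_v$. If it has a least point, add an element of $X$ dominating that point. If it is all of $\ell_v$, add the infimum of $\ell_v$.
- If $X$ approaches some point $(x,-\infty)$, add the least such point. It exists, since if all integers $x$ qualify, so does $-\infty$. Do the same for points $(-\infty,y)$.
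- Add an element of $X$ other than $(\infty,\infty)$. It exists because $\sigma$ has a bad play, which is dominated.

Then $1\le|P|\le|V|+3$ and $\sigma$ satisfies (ii). Moreover, every point of a line $\ell_v$ that is dominated by an element of $X$ is $>p$ for some $p\in P$.

Call an open entry $h$ *faulty* if it violates (i), and let $c=\inf_\sigma(h)\in X$. There is no infinite strictly decreasing sequence in $X$ below $c$. Its infimum would be approached and would have a coordinate $-\infty$, so some point of $P$ would be $<c$. Hence there is a Pareto-optimal cost $c'\le c$. As $c$ is the cost of a bad play, $c'<c$. A consistent play of cost $c'$ has an entry with infimum $c'$. That entry is not open, because $\sigma$ is a solution.

Now change $\sigma$ after every faulty entry so as to obtain the greatest possible infimum. Distinct entries are not prefixes of one another, so these changes are independent. The new infimum lies on a line $\ell_v$ and is $\ge c>c'$. It is therefore $>p$ for some $p\in P$, and (i) holds. Every removed cost is above some cost $c'$ as above, which remains. So (ii) still holds. ∎

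### 5.2. Definability

We use Büchi's theorem that the monadic second-order theory of $(\mathbb N,<)$ is decidable [6]. The same holds for $(\mathbb Z,<)$, viewed as two copies of $\mathbb N$. *Definable* means expressible in this logic by an effectively constructible formula, possibly with free variables as parameters.

A *configuration* is a pair $(q,x)$, with $q$ in a finite set and $x\in\mathbb Z$. A set of configurations is coded by finitely many subsets of $\mathbb Z$. A point is coded by integer variables and a finite case distinction. Least and greatest fixed points of definable monotone operators are definable. So are, therefore, reachability and the winning regions of reachability, safety and Büchi games on definable graphs; see [8].

Consider a definable, finitely branching game graph on configurations. Call its dead ends *terminals*, and let a definable relation assign to each terminal a possibly empty set of points, its *options*. A *plan* from a configuration consists of a strategy of Player 0 and one option for each consistent path that ends in a terminal. A plan approaches $p$ if its set of chosen options does.

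**Lemma 5.2.** *For each $r$, the relation "some plan from $\gamma$ approaches all of $p_1,\dots,p_r$" is definable.*

*Proof.* We use induction on $r$. For $r=0$, we need the set $S$ of configurations that have a plan. It is the winning region for avoiding the terminals without options. An *$S$-path* is a path within $S$.

Let $r\ge1$ and $J=\{1,\dots,r\}$. Call $Y\subseteq S$ a *comb* if the following holds for all $\gamma\in Y$, $a\in J$ and $z\in\mathbb Z$. Some $S$-path leads from $\gamma$ to a configuration of Player 1 with two distinct successors. One of them is in $Y$. From the other, an $S$-path leads to a terminal with an option $\le p_a[z]$.

We claim that the required plan exists if and only if some $S$-path leads from $\gamma$ to a configuration $\gamma'$ satisfying one of these conditions:

(a) $\gamma'$ is a terminal with an option that is $\le p_a$ for all $a\in J$.

(b) $\gamma'$ is a non-terminal configuration of Player 1, and $J$ is a union of proper subsets $J_\eta$ indexed by its successors $\eta$, where each $\eta$ has a plan approaching all $p_a$ with $a\in J_\eta$.

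(c) $\gamma'$ belongs to a comb.

These conditions are definable, using the induction hypothesis for (b). So the claim proves the lemma.

For sufficiency, Player 0 follows the indicated paths and switches to an arbitrary plan whenever Player 1 leaves them. Such a plan exists because Player 1 cannot leave $S$. In cases (a) and (b), he finishes with the given option or plans. In case (c), enumerate the pairs $(a,z)$ and apply the definition of a comb to them in turn, each time continuing from the successor in $Y$. This gives an infinite path with one side branch per pair. The branches leave it at different histories, so a single plan can follow them all.

For necessity, fix a plan. For a consistent path $h$, let $J(h)$ be the set of $a$ such that the options chosen at extensions of $h$ approach $p_a$. A finite union of sets approaches a point only if one of the sets does. So, when $h$ does not end in a terminal, $J(h)$ is the union of the sets $J(h')$ over its consistent one-step extensions $h'$.

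Starting at $\gamma$, extend the path for as long as possible while keeping $J(h)=J$. If this stops at a terminal, (a) holds. If it stops elsewhere, (b) holds. If it never stops, the configurations of the resulting infinite path form a comb. Indeed, each prefix has, for all $a$ and $z$, a consistent extension to a terminal with chosen option $\le p_a[z]$. That extension must leave the infinite path at a configuration of Player 1. ∎

### 5.3. Proof of Theorem 2.1(1)

The configuration of a history consists of its last vertex, its weight and a flag. The flag tells whether $T_0$ is unvisited, was first visited with weight at most $B$, or was first visited with a larger weight. The resulting game graph is definable. We first decide whether Player 0 can make all plays good, which is a reachability game. Assume that he cannot, and treat the points of $P$ as parameters.

Stop the game at entries, whose configurations become the terminals. The options of such a configuration $\gamma$ are the infima that Player 0 can obtain after it while satisfying (i) at that entry. We show that this relation is definable. By symmetry, suppose the vertex of $\gamma$ is in $T_1$ and its weight is $x$. Its options then have the form $(x,y)$.

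*Case $y=-\infty$.* The entry cannot be open, so we only need this infimum to be obtainable. Apply Lemma 5.2 to the point $(x,-\infty)$ and to the game from $\gamma$ stopped at $T_2$, where a terminal of weight $y'$ has the single option $(x,y')$.

*Case $y\in\mathbb Z\cup\{\infty\}$.* We need a strategy from $\gamma$ under which some play has second cost $y$, and every play satisfies one of the following:

- its second cost is greater than $y$;
- its second cost equals $y$, and either the play is good or $(x,y)>p$ for some $p\in P$.

Add a flag recording whether $T_2$ has been visited and how its cost compares with $y$. Both flags eventually stabilize, so the condition on all plays is a Büchi objective, with a definable winning region.

The required strategy exists if and only if $\gamma$ is winning and, when $y$ is finite, some path within the winning region leads from $\gamma$ to a first visit of $T_2$ with weight $y$. Necessity is immediate. For sufficiency, Player 0 follows that path and switches to a winning strategy when it ends or when Player 1 leaves it.

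The options are thus definable. A plan from the initial configuration corresponds to a strategy satisfying (i), with the chosen options as the infima of its entries. For $p\ne(\infty,\infty)$, the plan approaches $p$ exactly when the strategy does. By Lemma 5.2, the existence of a strategy satisfying (i) and (ii) is definable in the points of $P$. Quantifying existentially over at most $|V|+3$ points gives a sentence that, by Lemma 5.1, is true exactly when a solution exists. Its truth is decidable. ∎

## 6. Conclusion and Future Work

With a single integer weight function, Stackelberg-Pareto synthesis is decidable exactly when the follower has at most two targets. From three targets on, adding the weight $-1$ to the weights $0$ and $1$ destroys the decidability result of [1], as well as every computable bound on costs and memory. From four targets on, the problem is $\Sigma^1_1$-complete.

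Two questions remain. In dimension three, we have shown that the problem is $\Sigma^0_1$-hard and in $\Sigma^1_1$, but we do not know its exact degree. In dimension two, our procedure passes through monadic second-order logic, and we have not determined the complexity.
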